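# How many scales does replay need? A minimax hierarchy for policy evaluation with a Markovian buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale experience replay reads a stored Markov trajectory at many spacings so that it need not know the mixing time. We ask whether several spacings can be necessary even when the time scales of the chain are known. For policy evaluation they are, and we determine the value of each additional one. Let $H$ be the effective horizon, and let $K\gtrsim H\log H$ bound the hitting and mixing times. For schemes that read $T$ entries of the buffer using $J$ spacing scales, we show that the minimax mean squared error for large $T$ is
$$H^{1+\frac1{2J+1}}\,K/T$$
up to logarithmic factors. The exponent of $H$ is $2$ for serial processing, $4/3$ for one scale and $6/5$ for two. With $\log H$ scales, the error matches a lower bound for arbitrary adaptive access to the buffer. Every level of the hierarchy is attained by a coarse-to-fine stochastic approximation method that uses neither the hitting time nor the mixing time.

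## 1 Introduction

Policy evaluation is a basic example of a stochastic variational inequality (VI) with Markovian data. Consider an irreducible, aperiodic chain on a finite set $\mathcal S$, with transition matrix $P$ and stationary distribution $\pi$. Each transition yields a reward in $[0,1]$, and the joint law of the next state and the reward depends on the past only through the current state. Given the mean reward $r$ and a discount factor $\gamma$, we wish to estimate the solution of
$$v^*=r+\gamma Pv^*.$$
The risk of an estimate $\hat v$ is $\mathbb E\|\hat v-v^*\|_\pi^2$, where $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

Write $H=1/(1-\gamma)$ and assume $H\ge3$. Let $\tau$ be the total variation mixing time at level $1/4$, and let $t_{\rm hit}$ be the largest expected time to reach one state from another. We denote by $\mathcal M(K)$ the class of reward processes with $\max\{\tau,t_{\rm hit}\}\le K$.

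The data form a buffer
$$\xi_i=(s_i,s_{i+1},R_i),\qquad i=1,\dots,B,$$
holding one stationary trajectory. The buffer is long, and the resource we count is the number $T$ of entries read.

### 1.1 Policy evaluation with dependent data

Estimation from independent transitions is well understood in both the minimax and the instance-dependent sense (Azar et al., 2013; Khamaru et al., 2021). Sharp results also exist for methods that process consecutive transitions of a trajectory (Li et al., 2023; Mou et al., 2024), including multi-step methods (Duan and Wainwright, 2022). Recently, Peng (2026) proved that temporal difference (TD) learning is nearly minimax optimal in the sup norm, with a transient governed by a hitting time. Hitting and crossing times also appear in Dai and Walter (2021) and Cheikhi and Russo (2023). The optimality results in these works concern the number of transitions collected.

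When the number of updates is counted instead, skipping samples helps. The conditional TD (CTD) method of Kotsalis et al. (2022) spaces its updates by a known mixing time. The multiscale experience replay (MER) method of Nakul, Li and Pananjady (2026) removes the need to know it. MER runs through the gaps $B/2,B/4,\dots$, restarting at each, and its early epochs emulate independent sampling.

### 1.2 Replay at several scales

The scales of MER never interact, so each of its outputs could have been produced with a single gap. This prompts our question.

> Are multiple scales only a hedge against an unknown mixing time, or do they carry information that no single scale provides? If so, how many are needed?

A *scheme* reads $T$ entries, choosing each index in light of the entries already read, and returns an arbitrary estimate.

**Definition 1.** A distribution on the positive integers has *scale* $g$ if a draw $L$ from it satisfies $\mathbb EL\le 2g$ and $\mathbb P(L\le x)\le 2x/g$ for all $x>0$. A *$J$-scale scheme* fixes $J$ scales in advance and moves forward from index $0$. Before each read it selects, possibly adaptively, either the unit step or a distribution having one of these scales. It then draws the next index increment from the selected distribution.

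The constant $g$, the uniform law on $\{1,\dots,g\}$ and the geometric law of mean $g$ all have scale $g$. Serial TD learning has $J=0$, and CTD has $J=1$. On a static buffer, the entries that MER has read by the end of an epoch form an arithmetic progression. Any estimator based on them is therefore a one-scale scheme.

The closest work on the choice of spacing is that of Z. Zhang et al. (2023), who optimize a single sampling interval under a data budget for Monte Carlo evaluation of linear-quadratic systems. Burns et al. (2022) study learning from data recorded at several given frequencies.

The ingredients of our algorithm also have precedents. Multi-step targets go back to Sutton (1988), and Kearns and Singh (2000) proposed shortening them as learning proceeds. Estimating a discounted sum through a random lag is standard (e.g., K. Zhang et al., 2020). Value functions have been decomposed across time scales by Maggioni and Mahadevan (2006) and Romoff et al. (2019). Letting a fine level remove the error left by a coarse one is the principle of multigrid (Brandt, 1977). We know of no earlier result that quantifies the statistical value of the number of scales.

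### 1.3 Contributions and organization

1. We give a replay algorithm that forms temporal differences across the replay gap and passes its iterate from each scale to the next. We bound its risk under linear function approximation, without assuming reversibility (Theorem 1).
2. We prove a lower bound for all $J$-scale schemes, on a family of chains whose holding times and stationary distribution are known. We also give a lower bound for unrestricted schemes (Theorem 2).
3. These bounds identify the $J$-scale minimax risk over $\mathcal M(K)$ up to logarithms (Corollary 2). Independent transitions obey the $J=0$ lower bound $H^2K/T$. Hence every level $J\ge1$ improves polynomially on the benchmark that CTD and MER aim to match.

Section 2 explains the exponent through examples, and Section 3 describes the algorithm. Sections 4 and 5 state the results, Section 6 proves them, and Section 7 lists open questions.

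## 2 Illustrative examples

### 2.1 Eigenfunction features

An eigenfunction of $P$ with eigenvalue $\lambda\in[0,1]$ has the time scale $\ell=1/(1-\gamma\lambda)\in[1,H]$. The following calculation is heuristic and is not used in the proofs.

A temporal difference across a gap $g\le H$ has variance of order $gH$. Its mean responds to an error along this eigenfunction with slope about $\min\{1,g/\ell\}$. Thus $T$ reads estimate the corresponding coefficient of $v^*$ with variance about
$$\frac{H\ell}{T}\max\Big\{\frac g\ell,\frac \ell g\Big\}.\tag{1}$$
Each eigenfunction prefers its own gap. The gap $g=1$ gives a total error of $H\sum_i\ell_i^2/T$, whereas serving every eigenfunction at its own gap would give $H\sum_i\ell_i/T$.

### 2.2 Tabular chains with bounded hitting time

A chain in $\mathcal M(K)$ can have about $K/\ell$ eigenfunctions of time scale $\ell$. By (1), they cost $HK/T$ times the multiplicative distance from $\ell$ to the nearest available gap.

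The gap $1$ is free, since every entry contains a transition. The best placement of $J$ further gaps is $\rho^2,\rho^4,\dots,\rho^{2J}$, where $\rho^{2J+1}=H$. It leaves a worst-case factor of $\rho=H^{1/(2J+1)}$.

## 3 Coarse-to-fine replay

Fix features $\phi:\mathcal S\to\mathbb R^d$ and write $v_\theta=\langle\phi,\theta\rangle$. Let $\Delta\ge1$ be an integer spacing. A *sample at gap $g$* uses two reads:

1. Advance by $\Delta$, reaching some entry $i$, and set $s=s_{i+1}$.
2. Draw $L$ uniformly from $\{1,\dots,g\}$, advance by $L$, and set $s'=s_{i+L+1}$ and $R=R_{i+L}$.

The associated stochastic operator is
$$\widetilde F_g(\theta)=\phi(s)\big[v_\theta(s)-(g-L+1)\gamma^{L-1}R-\gamma^Lv_\theta(s')\big].\tag{2}$$
For $g=1$ this is the usual TD operator. If $v^*=v_{\theta^*}$, then the mean of (2) vanishes at $\theta^*$ for every $g$. The gaps thus index a family of VIs with a common solution.

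Given a budget $T$ and an integer $J\ge0$, set
$$\rho=H^{\frac1{2J+1}},\quad g_k=\lceil\rho^{2k}\rceil,\quad c=\lceil36\rho\log(HT)\rceil,\quad n=2c(J+1),\quad m=\Big\lfloor\frac T{3n}\Big\rfloor.\tag{3}$$

> **Algorithm 1 (Coarse-to-fine replay).**
>
> Initialize $\theta=0$. For $k=J,J-1,\dots,0$:
>
> 1. Set $\theta_0=\theta$.
> 2. For $t=1,\dots,2c$, make $m$ reads at spacing $\Delta$ and ignore them. Then draw a minibatch of $m$ samples at gap $g_k$. Let $\theta_t$ be $\theta_{t-1}$ minus the minibatch average of $\widetilde F_{g_k}(\theta_{t-1})$.
> 3. Set $\theta=\frac1c\sum_{t=c+1}^{2c}\theta_t$.
>
> Return $\hat v=v_\theta$, clipped to $[0,H]$.

Step 3 is tail averaging in the manner of Polyak and Juditsky (1992). The algorithm makes at most $T$ reads, with $O(d)$ arithmetic per read. It stays inside the buffer when $B\ge T(\Delta+H)$, which we assume from now on. With $\Delta=1$ it is a $J$-scale scheme.

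## 4 Theoretical results

Throughout, $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

### 4.1 Assumptions and shorthand notation

Let $\Sigma=\mathbb E_\pi[\phi\phi^\top]$.

**Assumption 1.** We have $I/3\preceq\Sigma\preceq I$, every nonzero $\phi(s)$ is an eigenvector of $\Sigma$, and $\max_s\|\phi(s)\|^2\le\varsigma$ for some $\varsigma\ge1$.

Any orthonormal system in $L^2(\pi)$ satisfies this assumption. So do tabular features scaled by a rough estimate of $\pi$, which we obtain from the buffer in Section 6.5.

Define $\Phi:\mathbb R^d\to L^2(\pi)$ by $\Phi\theta=v_\theta$, and put
$$M_g=\frac1g\sum_{u=1}^g(\gamma P)^u,\qquad A_g=\Phi^*(I-M_g)\Phi.$$
For a matrix $W$, write $|W|=\max_s\|W\phi(s)\|$. Set
$$\kappa_k=\max_{\mathcal I}\Big|\frac1c\sum_{j\in\mathcal I}\big[(I-A_{g_k})^j-(I-\Sigma)^j\big]\Big|^2,\qquad \Lambda=\varsigma+\max_{0\le k\le J}c\,g_k\kappa_k,\tag{4}$$
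where $\mathcal I$ ranges over sets of at most $c$ consecutive nonnegative integers. One may read $\kappa_k$ as the number of feature directions that persist for time $cg_k$. Finally, let $\varepsilon=\min_\theta\|v_\theta-v^*\|_\pi$.

### 4.2 Convergence guarantee

**Theorem 1.** *Suppose Assumption 1 holds and $T\ge Cn^2\varsigma(1+\tau/\Delta)$. Then Algorithm 1 satisfies*
$$\mathbb E\|\hat v-v^*\|_\pi^2\le C(J+1)^2\log(HT)\,\frac{H^{1+\frac1{2J+1}}\Lambda}{T}+Cn^2\varepsilon^2.$$

The proof is in Section 6.2. The mixing time appears only in the requirement on $T$. A larger spacing, such as $\Delta=\lfloor B/(2T)\rfloor$, weakens that requirement at the cost of one more scale.

### 4.3 Lower bounds

**Theorem 2.** *Let $0\le J\le\log H$, $K\ge CH\log H$ and $T\ge HK$. The following hold for every buffer length.*

*(a) There is a finite family in $\mathcal M(K)$, with a common state space, stationary distribution and reward function, such that every $J$-scale scheme has risk at least*
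$$\frac{c_0}{(J+1)^2\log H}\cdot\frac{H^{1+\frac1{2J+1}}K}{T}$$
*on some member. The bound for $J=0$ also holds for every estimator based on $T$ independent stationary transitions.*

*(b) Every scheme has risk at least $c_0HK/T$ on some member of $\mathcal M(K)$.*

Parts (a) and (b) are proved in Sections 6.3 and 6.4. The family in (a) depends only on $(H,K,J,T)$, so a scheme may choose its scales with full knowledge of it. Each member contains $J+1$ separated time scales at once, and $J$ gaps cannot serve them all.

## 5 Consequences for specific examples

### 5.1 Tabular chains with bounded hitting time

In the tabular case, we spend half the budget on an estimate $\hat\pi$ of $\pi$. We then run Algorithm 1 with the other half and the features $\phi(s)=e_s/\sqrt{\hat\pi(s)}$.

**Corollary 1.** *If $T\ge Cn^2(1+\tau/\Delta)/\min_s\pi(s)$, this procedure has risk at most*
$$C(J+1)^2\log(HT)\,\frac{H^{1+\frac1{2J+1}}\big(t_{\rm hit}+H\log(HT)\big)}{T}.$$

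For example, take the lazy walk on a cycle of $S$ states, with $H=S^2$, $\Delta=H$ and $J=\lfloor\log H\rfloor$. Up to logarithms, the risk is $H^2/T$ as soon as $T\gtrsim S$. The usual bound for averaging Monte Carlo returns at each state is $SH^2/T$. Thus the whole value function is estimated at the rate for a single number in $[0,H]$.

Let $\mathfrak R_J$ be the minimax risk of $J$-scale schemes over $\mathcal M(K)$, and let $\mathfrak R_\infty$ be that of unrestricted schemes. The next statement answers our question.

**Corollary 2.** *Let $0\le J\le\log H$, $K\ge CH\log H$, $T\ge C\rho^2K^2\log^4(HT)$ and $B\ge2HT$. Then*
$$\frac{c_0}{\log^3H}\cdot\frac{H^{1+\frac1{2J+1}}K}{T}\;\le\;\mathfrak R_J\;\le\;C\log^3(HT)\cdot\frac{H^{1+\frac1{2J+1}}K}{T},$$
*and*
$$c_0\frac{HK}T\le\mathfrak R_\infty\le C\log^3(HT)\frac{HK}T.$$

Both corollaries are proved in Section 6.5. When $T$ is polynomial in $H$, they show that $\log H$ scales suffice to come within polylogarithmic factors of $\mathfrak R_\infty$, and that order $\log H/\log\log H$ scales are necessary. Every estimator built from the entries read by CTD, or by completed epochs of static-buffer MER, loses a factor of at least $H^{1/3}$ up to logarithms.

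### 5.2 Eigenfunction features

**Corollary 3.** *Let the features be orthonormal eigenfunctions of $P$, bounded in absolute value by $D_\phi$, with eigenvalues $\lambda_i\in[0,1]$. Put $\ell_i=1/(1-\gamma\lambda_i)$. Then Theorem 1 applies with $\varsigma=D_\phi^2d$ and $\Lambda\le4D_\phi^2\sum_i\ell_i$.*

The proof is in Section 6.6. With $J=\lfloor\log H\rfloor$, the stochastic error is $D_\phi^2H\sum_i\ell_i/T$ up to logarithms, as (1) suggests. The algorithm does not use the eigenvalues.

## 6 Proofs

### 6.1 Preliminary supporting lemmas

We use three consequences of (3): $H/\rho\le g_J\le2H$, $\;g_{k+1}\le2\rho^2g_k$, and $c\ge36\rho$.

**Lemma 1.** *For every $g$ we have $\|I-A_g\|\le1$. Moreover, $\|I-A_{g_J}\|^2\le1-1/(18\rho)$.*

*Proof.* Let $v=\Phi\theta$. Since $\|\Phi^*\|\le1$,
$$\|(I-A_g)\theta\|^2\le\|\theta\|^2-2\langle v,(I-M_g)v\rangle_\pi+\|(I-M_g)v\|_\pi^2=\|\theta\|^2-\|v\|_\pi^2+\|M_gv\|_\pi^2.$$
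The operator $P$ is a contraction on $L^2(\pi)$, so $\|M_g\|\le g^{-1}\sum_{u=1}^g\gamma^u\le1$. This proves the first claim.

For $u\le2H$ we have $1-\gamma^u\ge u/(3H)$, and hence $\|M_{g_J}\|\le1-1/(6\rho)$. The second claim follows from $\|v\|_\pi^2\ge\|\theta\|^2/3$. ∎

Consider a minibatch at gap $g$, with samples $(s,s',L,R)$. For a function $f$, let $X(f)$ be the minibatch average of $\phi(s)[f(s)-\gamma^Lf(s')]$. Let $Z$ be the minibatch average of $\phi(s)\eta$, where
$$\eta=(g-L+1)\gamma^{L-1}R+\gamma^Lv^*(s')-v^*(s).$$
The average of $\widetilde F_g(\theta)$ is then $X(v_\theta-v^*)-Z$.

**Lemma 2.** *Suppose the minibatch starts in stationarity and $g\le2H$. Then $\mathbb EX(f)=\Phi^*(I-M_g)f$ and $\mathbb EZ=0$. For every fixed matrix $W$,*
$$\mathbb E\|W(X(f)-\mathbb EX(f))\|^2\le\tfrac12q\,|W|^2\|f\|_\pi^2,\qquad\mathbb E\|WZ\|^2\le\frac{14gH}m|W|^2,$$
*where $q=C(1+\tau/\Delta)/m$.*

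*Proof.* The formula for $\mathbb EX(f)$ is immediate.

Let $\Pi$ denote averaging under $\pi$. The operator $P^u-\Pi$ has norm at most $2\cdot2^{-\lfloor u/\tau\rfloor}$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation,
$$\|P^u-\Pi\|_{L^2(\pi)}\le2\cdot2^{-\lfloor u/\tau\rfloor/2}.\tag{5}$$
The summands $U_i$ of $WX(f)$ satisfy $\mathbb E\|U_i\|^2\le4|W|^2\|f\|_\pi^2$. Sample $i+h$ begins at least $h\Delta$ steps after sample $i$ ends, and the intervening lags are independent of the chain. The Markov property and (5) give
$$|\mathbb E\langle U_i-\mathbb EU_i,\,U_{i+h}-\mathbb EU_{i+h}\rangle|\le8\cdot2^{-\lfloor h\Delta/\tau\rfloor/2}|W|^2\|f\|_\pi^2.$$
Summing over pairs proves the first variance bound.

For the second, index time from the start of a sample, so that $s=s_0$, $s'=s_L$ and $R=R_{L-1}$. The variables $D_u=R_u+\gamma v^*(s_{u+1})-v^*(s_u)$ are martingale differences. We have
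$$\gamma^2\,\mathbb E\operatorname{Var}(v^*(s_1)\mid s_0)\le\|v^*\|_\pi^2-\|\gamma Pv^*\|_\pi^2=\langle r,v^*+\gamma Pv^*\rangle_\pi\le2H,$$
so $\mathbb ED_u^2\le\frac12+4H\le5H$. Telescoping gives
$$\eta=\sum_{u<L}\gamma^uD_u+\Big[(g-L+1)\gamma^{L-1}R_{L-1}-\sum_{u<L}\gamma^uR_u\Big].$$
The bracket lies in $[-g,g]$. It averages to zero over $L$, because $\mathbb P(L>u)=(g-u)/g$.

Hence $\eta$ has mean zero given the history up to the start of the sample, and $\mathbb E\eta^2\le10gH+2g^2\le14gH$. The summands of $WZ$ are therefore orthogonal, and the bound follows. ∎

**Lemma 3.** *Let $L_1,L_2,\dots$ be independent and uniform on $\{1,\dots,g\}$, and put $P_g=\mathbb EP^{L_1}$.*

*(i) For every $u\ge1$, we have $U(u):=\sum_{j\ge1}\mathbb P(L_1+\dots+L_j=u)\le e/g$.*

*(ii) For all states $s,x$, we have $\sum_{j=1}^cP_g^j(s,x)\le e\,\pi(x)(c+t_{\rm hit}/g)$. Also, $1/\pi(x)\le1+t_{\rm hit}$.*

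*Proof.* For $u\le g$, the renewal equation gives $U(u)=g^{-1}(1+1/g)^{u-1}$. For $u>g$, it expresses $U(u)$ as the average of the preceding $g$ values. This proves (i).

For (ii) we use the occupation identity (Aldous and Fill, 2002, Chapter 2). If the chain starts at $x$ and is again at $x$ at a positive integrable stopping time $\sigma$, then its expected number of visits to $x$ before $\sigma$ is $\pi(x)\mathbb E\sigma$. Take $\sigma$ to be the first visit to $x$ at or after time $h$. Together with the strong Markov property, this gives
$$\sum_{u=1}^hP^u(s,x)\le\sum_{u=0}^{h-1}P^u(x,x)\le\pi(x)(h+t_{\rm hit}).$$
The case $h=1$ yields the bound on $1/\pi(x)$. By (i), $\sum_{j=1}^cP_g^j\le(e/g)\sum_{u=1}^{cg}P^u$ entrywise, so the case $h=cg$ completes the proof. ∎

The last lemma is a form of Assouad's lemma (see Tsybakov, 2009). We write $\omega^j$ for the sign vector $\omega$ with coordinate $j$ reversed.

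**Lemma 4.** *Consider reward processes indexed by $\omega\in\{\pm1\}^N$, with a common $\pi$ and observation laws $\mathbb P_\omega$. Let $\mathcal S_1,\dots,\mathcal S_N$ be disjoint sets of equal $\pi$-mass and total mass $\mu$. Suppose that $v^*$ on $\mathcal S_j$ depends only on $\omega_j$, and changes by at least $D$ at every state of $\mathcal S_j$ when $\omega_j$ is reversed. If*
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le N/2\quad\text{for all }\omega,$$
*then every estimator has risk at least $\mu D^2/16$ for some $\omega$.*

*Proof.* Estimate $\omega_j$ by the candidate nearer to $\hat v$ on $\mathcal S_j$. Each mistake forces a squared error of at least $\mu D^2/(4N)$ on that set.

By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$ is at most $1/2$ on average over $(\omega,j)$. Under the uniform prior, the expected number of mistakes is therefore at least $N/4$. ∎

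### 6.2 Proof of Theorem 1

For a large enough constant in the hypothesis, we have
$$n\varsigma q\le1/4\qquad\text{and}\qquad m\Delta\ge n\tau.$$
The ignored reads separate successive minibatches by at least $m\Delta$ steps. By successive maximal couplings, we may replace the $n$ minibatches by independent stationary ones, except on an event of probability at most $n2^{-n}$. Since the output is clipped, this changes the risk by at most $H^2n2^{-n}\le1/T$. We work with independent minibatches from now on.

Let $\theta^\circ$ attain $\varepsilon$, and put $f^\circ=v_{\theta^\circ}-v^*$. Then $\|\theta^\circ\|^2\le3H^2$. By linearity, $\theta_t-\theta^\circ=x_t+y_t+z_t$, where
$$\begin{aligned}x_t&=x_{t-1}-X_t(\Phi x_{t-1}),\\ y_t&=y_{t-1}-X_t(\Phi y_{t-1})+Z_t,\\ z_t&=z_{t-1}-X_t(\Phi z_{t-1})-X_t(f^\circ).\end{aligned}$$
The three sequences start from $-\theta^\circ$, $0$ and $0$. Each is tail-averaged at the end of every epoch.

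#### 6.2.1 Bounding the initial and approximation errors

Lemma 2 gives
$$\mathbb E\|x_t\|^2\le(\|I-A_g\|^2+\varsigma q)\,\mathbb E\|x_{t-1}\|^2.$$
The second moment of an average is at most the largest second moment of its terms. Every term averaged in the first epoch has undergone at least $c$ steps at gap $g_J$. By Lemma 1, the final value of $x$ satisfies
$$\mathbb E\|x\|^2\le3H^2\exp\big(n\varsigma q-c/(18\rho)\big)\le6/T^2.$$

Similarly, Minkowski's inequality and Lemma 2 give
$$(\mathbb E\|z_t\|^2)^{1/2}\le(1+\varsigma q)^{1/2}(\mathbb E\|z_{t-1}\|^2)^{1/2}+3\varepsilon.$$
The final value of $z$ therefore satisfies $\mathbb E\|z\|^2\le36n^2\varepsilon^2$.

#### 6.2.2 Propagating the noise across scales

In epoch $k$ we can write $y_t=(I-A_{g_k})y_{t-1}+\zeta_{k,t}$, where the $\zeta_{k,t}$ are martingale differences. With $\nu_k=28g_kH/m$, Lemma 2 gives
$$\mathbb E\|W\zeta_{k,t}\|^2\le|W|^2\big(\nu_k+q\,\mathbb E\|y_{t-1}\|^2\big).\tag{6}$$
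Define
$$Q_k=\frac1c\sum_{j=c+1}^{2c}(I-A_{g_k})^j,\qquad W_{k,t}=\frac1c\sum_{j=\max\{c+1-t,0\}}^{2c-t}(I-A_{g_k})^j.$$
These matrices have norm at most one. The averaged output of epoch $k$ is
$$\bar y_k=\sum_{l=k}^J\sum_{t=1}^{2c}Q_k\cdots Q_{l-1}W_{l,t}\,\zeta_{l,t},\tag{7}$$
where the product of the $Q$'s is empty when $l=k$.

Since $\phi(s)$ is an eigenvector of $\Sigma$, definition (4) yields two decompositions:

- $W_{l,t}\phi(s)$ is a multiple of $\phi(s)$ with coefficient in $[0,3/c]$, plus a vector of norm at most $\sqrt{\kappa_l}$.
- $Q_{l-1}\phi(s)$ is a multiple of $\phi(s)$ with coefficient in $[0,(2/3)^c]$, plus a vector of norm at most $\sqrt{\kappa_{l-1}}$.

The part of the noise that remains parallel to $\phi(s)$ after one epoch is thus smoothed by the next. Set $\kappa_{-1}=0$ and
$$\beta_l=2\kappa_l+36c^{-2}\big(\kappa_{l-1}+(2/3)^{2c}\varsigma\big).$$
Applying the first decomposition, and then the second when $l>k$, we obtain
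$$|Q_k\cdots Q_{l-1}W_{l,t}|^2\le\min\big\{\varsigma,\;\beta_l+18\varsigma c^{-2}\mathbf 1\{l=k\}\big\}.\tag{8}$$

Let $E=4c\sum_{l=0}^J\beta_l\nu_l$. We prove by downward induction on $k$ that
$$\mathbb E\|\bar y_k\|^2\le2E+72\varsigma\nu_k/c.\tag{9}$$
Suppose (9) holds for all indices above $k$, and fix $l\ge k$. The input of epoch $l$ is either $0$ or $\bar y_{l+1}$. Since $\nu_{l+1}\le2\rho^2\nu_l$ and $c\ge36\rho$, its second moment is at most $2E+c\varsigma\nu_l$.

Within that epoch, (6) with $W=I$ gives
$$\mathbb E\|y_t\|^2\le(1+\varsigma q)\mathbb E\|y_{t-1}\|^2+\varsigma\nu_l.$$
Hence $\mathbb E\|y_t\|^2\le4E+6c\varsigma\nu_l$ throughout the epoch. As $6c\varsigma q\le1$, the factor in parentheses in (6) is at most $2\nu_l+4qE$.

The terms of (7) are orthogonal. Use the second bound in (8) for the contribution $2\nu_l$, and the first for the contribution $4qE$. This gives
$$\mathbb E\|\bar y_k\|^2\le E+72\varsigma\nu_k/c+4n\varsigma qE,$$
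which proves (9).

#### 6.2.3 Combining the bounds

We have $g_l\le c^2g_{l-1}$ for $l\ge1$, and $(2/3)^{2c}g_l\le2$. Hence $c\,g_l\beta_l\le C\Lambda$, and so $E\le C(J+1)H\Lambda/m$. Since $g_0=1$ and $m\ge T/(6n)$, inequality (9) gives
$$\mathbb E\|\bar y_0\|^2\le C(J+1)\,n\,H\Lambda/T.$$
Finally, $\|\hat v-v^*\|_\pi\le\varepsilon+\|x\|+\|\bar y_0\|+\|z\|$ and $n\le C(J+1)\rho\log(HT)$. The theorem follows. ∎

### 6.3 Proof of Theorem 2(a)

We may take the trajectory to be infinite, since this only helps the scheme.

#### 6.3.1 The family

Fix a large constant $C_1$. For $k=0,\dots,J$, *level* $k$ consists of
$$N_k=\Big\lfloor\frac{K}{C_1(J+1)\ell_k}\Big\rfloor\ge1$$
clusters, each with holding time $\ell_k=\rho^{2k+1}\le H$. Each cluster $j$ has two *labels* $(j,a)$, $a=\pm1$. A state is a label $x$ together with a bit $b=\pm1$, and the reward in that state is $(1+b)/2$.

In each step, two events occur independently:

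- The bit is reversed with probability $p_x$.
- The label is redrawn uniformly from all labels with probability $1/\ell$, where $\ell$ is the current holding time.

A member of the family is specified by a level $k$ and by signs $\omega_j$ for the clusters of that level. We set
$$p_{(j,a)}=\frac{1+\delta\omega_ja}{4H}\ \text{ on level }k,\qquad p_x=\frac1{4H}\ \text{ elsewhere}.$$
The number $\delta=\delta_k\in(0,1/2]$ is chosen below.

Put $V=\sum_kN_k\ell_k\le K/C_1$. For every member, a state on level $k$ has stationary probability $\ell_k/(4V)$. Each level therefore has mass at least $1/(2(J+1))$.

We check that the family lies in $\mathcal M(K)$. Reversing the bit with probability $p_x$ is the same as replacing it by a fair bit with probability $2p_x\ge1/(4H)$. Two copies of the chain can be coupled so that their labels merge in mean time at most $H$, and their bits merge in a further mean time at most $4H$. Thus $\tau\le21H\le K$.

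A given label is reached in mean time at most $H+2V$, because each other label is drawn once on average before it. To reach a given state, wait for a replacement of the bit and then for the right label. The bit is then correct with probability $1/2$. Repeating this gives $t_{\rm hit}\le10H+4V\le K$.

#### 6.3.2 Separation of the value functions

Fix the perturbed level, and write $\ell=\ell_k$ and $N=N_k$. We have $v^*(x,b)=H/2+b\,w(x)/2$, where
$$w(x)=\mathbb E_x\sum_{u\ge0}\prod_{i<u}\alpha_{x_i},\qquad\alpha_x=\gamma(1-2p_x)\ge1-2/H,$$
and $x_0,x_1,\dots$ is the label process. In particular, $w\ge H/2$. On the perturbed level,
$$w(x)=1+\alpha_x\big[(1-1/\ell)w(x)+\bar w/\ell\big],$$
where $\bar w$ is the uniform average of $w$ over all labels.

Changing $\omega$ only permutes the labels, so $\bar w$ does not depend on $\omega$. Hence $w(j,a)$ takes one of two fixed values $w_\pm$, according to the sign of $\omega_ja$. The corresponding coefficients satisfy $\alpha_--\alpha_+=\gamma\delta/H$. Subtracting the two equations gives
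$$w_--w_+=\frac{(\gamma\delta/H)\big[(1-1/\ell)w_++\bar w/\ell\big]}{1-\alpha_-(1-1/\ell)}\ge\frac{\delta/4}{3/\ell}=\frac{\delta\ell}{12}.$$
The separation condition of Lemma 4 thus holds with $D=\delta\ell/24$, taking the sets $\mathcal S_j$ to be the clusters.

#### 6.3.3 The information in one jump

Define $\psi(u)=\min\{u,\ell\}^2/\min\{u,H\}$ for $u\ge1$, and $\psi(0)=0$.

**Claim 1.** *For every state $s$ and every $u\ge0$,*
$$\sum_{j=1}^N\mathrm{KL}\big(P_\omega^u(s,\cdot)\,\|\,P_{\omega^j}^u(s,\cdot)\big)\le\frac{64\delta^2}H\psi(u).$$

*Proof.* Let $u\ge1$. In addition to the final state, reveal the times at which the label is redrawn and the clusters drawn at those times. This can only increase the divergence. The joint law of these variables and the final label does not depend on $\omega$, so only the conditional law of the final bit contributes.

Let $Y$ be the number of steps up to and including the first redraw, and let $Y'$ be the number of steps after the last redraw. If there is no redraw, set $Y=u$ and $Y'=0$. The conditional mean of $b_0b_u$ is
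$$h_\omega=(1-2p_{x_0})^Y(1-2p_{x_u})^{Y'}\,G.$$
Here $G\in[0,1]$ is the contribution of the intermediate holding intervals. Their signs $a$ are conditionally independent and uniform, so $G$ does not depend on $\omega$.

Writing $j_0$ and $j_u$ for the initial and final clusters, we obtain
$$|h_\omega-h_{\omega^j}|\le\frac\delta H\big(Y\mathbf 1\{j_0=j\}+Y'\mathbf 1\{j_u=j\}\big).$$
Also $0\le h_{\omega^j}\le(1-1/(4H))^u$, and so $1-h_{\omega^j}^2\ge\min\{u,H\}/(8H)$.

The divergence between two random signs with means $h$ and $h'$ is at most $(h-h')^2/(1-h'^2)$. The sum in the claim is therefore at most
$$\frac{16\delta^2}{H\min\{u,H\}}\,\mathbb E\big[Y^2\mathbf 1\{j_0\text{ on level }k\}+Y'^2\mathbf 1\{j_u\text{ on level }k\}\big].$$
The event $\{Y\ge y,\ j_0\text{ on level }k\}$ requires $y-1$ consecutive steps without a redraw, starting from level $k$ at a fixed time. Its probability is at most $(1-1/\ell)^{y-1}$, and the same holds for $\{Y'\ge y,\ j_u\text{ on level }k\}$. Each of the two second moments is thus at most $\min\{u^2,2\ell^2\}$, which proves the claim. ∎

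#### 6.3.4 A neglected level

Fix a $J$-scale scheme. Consider the $J+1$ disjoint intervals
$$(\ell_k/\rho,\ \ell_k\rho)\quad\text{for }k<J,\qquad(\ell_J/\rho,\ \infty)\quad\text{for }k=J.$$
One of them contains none of the scheme's scales, and we perturb the corresponding level. Every scale $g$ of the scheme then satisfies either $g\le\ell/\rho$ or $\min\{g,H\}\ge\ell\rho$. We also have $1\le\ell/\rho$.

Reveal $s_1$, whose law does not depend on $\omega$. An increment $L$ then reveals a jump of $L-1$ steps followed by a jump of one step. We bound the conditional mean of $\psi(L-1)+1$ in three cases.

- For the unit step, it equals $1$.
- If $g\le\ell/\rho$, then $\psi(u)\le u$ shows that it is at most $\mathbb EL\le2\ell/\rho$.
- If $\min\{g,H\}\ge\ell\rho$, we use $\psi(L-1)\le\ell^2/H+2\ell^2L^{-1}\mathbf 1\{L\le H+1\}$. By Definition 1, each dyadic range of $L$ contributes at most $4/g$ to $\mathbb EL^{-1}$. The mean is therefore at most $C(\ell/\rho)\log H$.

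By the chain rule for divergences and Claim 1, the laws of the full transcript satisfy
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le\frac{C_2\,\delta^2T\ell\log H}{\rho H}$$
for a universal constant $C_2\ge64$. Choose
$$\delta^2=\frac{\rho HN}{2C_2T\ell\log H},$$
which does not depend on the scheme. Since $N\le K$, $\rho\le\ell$ and $T\ge HK$, we have $\delta\le1/2$.

Lemma 4 now bounds the risk from below by
$$\frac{c_0\,\delta^2\ell^2}{J+1}\ge\frac{c_0\,\rho H\,N\ell}{(J+1)\,T\log H}.$$
The bound in the theorem follows from $N\ell\ge K/(2C_1(J+1))$.

For independent transitions, take $J=0$, so that $\ell=\rho=H$. The starting states have a law independent of $\omega$, and each observation adds one jump with $\psi(1)=1$. The same divergence bound therefore applies. ∎

### 6.4 Proof of Theorem 2(b)

Take $N=\lfloor K/(4H)\rfloor$ and states $(j,a)\in\{1,\dots,N\}\times\{\pm1\}$. In each step, redraw the state uniformly with probability $1/H$. This chain has $t_{\rm hit}=2NH$ and $\tau\le2H$, so it lies in $\mathcal M(K)$.

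Given the states, let the rewards be independent Bernoulli variables with means $(1+\delta\omega_ja)/2$. Then
$$v^*(j,a)=\frac H2+\frac{\delta\omega_ja}{2(1-\gamma+\gamma/H)},$$
so the separation condition of Lemma 4 holds with $\mu=1$ and $D=\delta H/2$.

Reveal the entire state sequence. However the indices are chosen, each new read reveals one Bernoulli variable, whose law depends on one coordinate of $\omega$. For $\delta\le1/2$, the chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^j})\le6\delta^2T.$$
Taking $\delta^2=N/(12T)$ in Lemma 4 yields a risk of at least $c_0H^2N/T\ge c_0HK/T$. ∎

### 6.5 Proofs of Corollaries 1 and 2

**Estimating $\pi$.** Compute the parameters (3) with budget $\lfloor T/2\rfloor$. Draw $n$ minibatches at gap $1$, with ignored reads as in Algorithm 1. Let $\hat\pi(s)$ be twice the median, over minibatches, of the frequency of $s$ among the $m$ starting states. If some $\hat\pi(s)$ vanishes, return $\hat v=0$.

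As in Section 6.2, we may treat all $2n$ minibatches as independent and stationary. By (5), each frequency has variance at most
$$C\pi(s)(1+\tau/\Delta)/m\le\pi(s)^2/400.$$
It therefore lies within $\pi(s)/2$ of $\pi(s)$ with probability at least $0.99$. The median fails to do so with probability at most $5^{-n}$.

Since $|\mathcal S|\le T$, we have $\pi\le\hat\pi\le3\pi$ outside an event that contributes at most $H^2T5^{-n}\le C/T$ to the risk. Given this bound, $\Sigma=\operatorname{diag}(\pi/\hat\pi)$, and Assumption 1 holds with $\varsigma=1/\min_s\pi(s)\le1+t_{\rm hit}$. Also $\varepsilon=0$.

**Bounding $\kappa_k$.** Identify $\theta$ with the function $v_\theta$. Then $\|\theta\|^2=\sum_s\hat\pi(s)v_\theta(s)^2$, the vector $\phi(x)$ becomes $\mathbf 1_x/\hat\pi(x)$, and $I-A_g$ becomes $I-\Sigma+\Sigma M_g$. The matrix in (4) becomes
$$W=\frac1c\sum_{j\in\mathcal I}\big[(I-\Sigma+\Sigma M_g)^j-(I-\Sigma)^j\big].$$
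It is entrywise nonnegative. It also satisfies $\hat\pi W\le\hat\pi$, because $\hat\pi(I-\Sigma+\Sigma M_g)=\hat\pi-\pi+\pi M_g\le\hat\pi$. Consequently,
$$|W|^2=\max_x\sum_s\frac{\hat\pi(s)W(s,x)^2}{\hat\pi(x)^2}\le\max_{s,x}\frac{W(s,x)}{\hat\pi(x)}.\tag{10}$$

Consider the chain that, from state $s$, makes a move according to $P_g$ with probability $\Sigma_{ss}$ and otherwise rests. Since $M_g\le P_g$ entrywise, the $j$th summand of $cW(s,x)$ is at most the probability that this chain is at $x$ at time $j$ and has moved at least once. Decomposing by the number $a$ of rests since the last move gives
$$cW(s,x)\le\sum_{a\ge0}(1-\Sigma_{xx})^a\;\mathbb E_s\#\{\text{moves landing at }x\text{ at times in }\mathcal I-a\}.$$
Each window $\mathcal I-a$ contains at most $c$ moves, and successive landing points form a chain with kernel $P_g$. By Lemma 3(ii), each expectation is at most $e\pi(x)(c+t_{\rm hit}/g)$.

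Summing over $a$ and using $\pi(x)/\Sigma_{xx}=\hat\pi(x)$ in (10), we find
$$\kappa_k\le e\Big(1+\frac{t_{\rm hit}}{cg_k}\Big).$$
Since $g_J\le2H/\rho$, we have $cg_J\le CH\log(HT)$. Hence $\Lambda\le C(t_{\rm hit}+H\log(HT))$, and Theorem 1 gives Corollary 1.

**The minimax bounds.** With $\Delta=1$, the whole procedure is a $J$-scale scheme. On $\mathcal M(K)$ we have $1/\min_s\pi(s)\le K+1$ and $\tau\le K$, while $n\le C\rho\log^2(HT)$. The hypothesis of Corollary 2 therefore implies that of Corollary 1.

The upper bound on $\mathfrak R_J$ follows from $J+1\le2\log H$ and $H\log H\le K$. For $\mathfrak R_\infty$, use $\lfloor\log H\rfloor$ scales, for which $\rho\le e$. Both lower bounds come from Theorem 2, since the hypothesis implies $T\ge HK$. ∎

### 6.6 Proof of Corollary 3

Here $\Sigma=I$, and $I-A_g$ is diagonal with entries $a_i=\mathbb E(\gamma\lambda_i)^L\in[0,1]$. By Lemma 3(i),
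$$\sum_{j\ge1}a_i^j=\sum_{u\ge1}U(u)(\gamma\lambda_i)^u\le\frac{e\ell_i}g.$$
The term $j=0$ in (4) vanishes, so
$$\kappa_k\le D_\phi^2\sum_i\min\Big\{1,\frac{e\ell_i}{cg_k}\Big\}^2\le\frac{eD_\phi^2}{cg_k}\sum_i\ell_i.$$
Since $d\le\sum_i\ell_i$, we conclude that $\Lambda\le(1+e)D_\phi^2\sum_i\ell_i$. ∎

## 7 Discussion

In policy evaluation, different replay gaps are informative about different components of the value function. Each additional scale lowers the minimax exponent of the horizon, and this remains true when the time scales of the chain are known. Algorithm 1 obtains these gains by using the gap inside the temporal difference and by carrying its iterate across epochs.

Several questions remain. Our bounds differ by logarithmic factors, and we have not optimized the threshold on $T$ in Corollary 2. The hierarchy is proved for the $L^2(\pi)$ risk with $K\gtrsim H\log H$, so other losses and faster chains may have different exponents. Finally, Theorem 2(b) shows that backward and adaptive reads give no further polynomial gain in the worst case. They may still help on individual chains, for instance by locating rare transitions through bisection.
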